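# Clique Relaxations and Satisfiability: A Short NP-completeness Proof for the Maximum $k$-plex Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the known theorem that the decision version of the *maximum $k$-plex problem* is NP-complete for every fixed positive integer $k$. Each literal of a formula with $m$ clauses is written $k$ times, and Karp's reduction from satisfiability to the clique problem is applied with target $km$ in place of $m$. The proof needs no gadgets or lemmas and assumes only Cook's theorem. In particular, it does not assume the case $k=1$.

*keywords:* maximum $k$-plex problem; clique relaxations; NP-completeness; satisfiability

## 1 Introduction

A tightly knit group in a social network may well contain a few people who do not know each other. Seidman and Foster [1978] modeled such a group as a *$k$-plex*, a set in which each member is nonadjacent to at most $k-1$ others. The 1-plexes are the cliques, so finding a largest $k$-plex is clearly hard when $k$ is part of the input. Balasundaram et al. [2006, Theorem 3] proved that the decision problem is NP-complete for each fixed $k$.

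Their proof has two layers. The first is the theorem of Karp [1972] that CLIQUE is NP-complete. The second is a reduction from CLIQUE that adds $k-1$ auxiliary copies of the vertex set. A large $k$-plex may omit auxiliary vertices, and these omissions must be counted, vertex by vertex, before a clique can be extracted.

This note shows that the second layer can be dropped. Karp's graph has one independent set for each clause, and a $k$-plex contains at most $k$ vertices of an independent set. If we ask for $k$ vertices per clause, every chosen vertex spends its whole allowance of non-neighbors inside its own clause. Between clauses, the $k$-plex must then behave like a clique. The resulting proof for all $k$ is about as long as the textbook proof for $k=1$.

**Organization.** Section 2 fixes the terminology and discusses earlier proofs. Section 3 contains the entire proof. Section 4, which the proof does not use, gives a variant for readers who prefer to start from CLIQUE. Section 5 concludes.

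## 2 Definitions, Notations, and Background

Graphs are finite, simple and undirected, and $N(v)$ is the set of neighbors of a vertex $v$. We say that $v$ *misses* $u$ if $u\notin N(v)$. In particular, every vertex misses itself.

**Definition 1** A set $S$ of vertices is a *$k$-plex* if $|N(v)\cap S|\ge |S|-k$ for all $v\in S$. Equivalently, each vertex of $S$ misses at most $k$ vertices of $S$.

The largest size of a $k$-plex in $G$ is denoted by $\omega_k(G)$, and $\omega(G)=\omega_1(G)$. A *literal* is a Boolean variable or its negation, and the literals $x$ and $\bar x$ are *complementary*. A *clause* is a disjunction of literals. The only result assumed in Section 3 is the following.

**Theorem 1 (Cook, 1971)** *The problem SAT, of deciding whether a given conjunction of clauses is satisfiable, is NP-complete.*

Several routes to the hardness of the $k$-plex problem are known. It follows from the general theorem of Lewis and Yannakakis [1980] on hereditary properties. In the complement graph, a $k$-plex induces a subgraph of maximum degree at most $k-1$. Dessmark et al. [1993] proved this complementary problem NP-complete on planar bipartite graphs for $k\ge2$. Komusiewicz et al. [2009] proved W[1]-hardness with respect to the size of the $k$-plex. These papers have broader or different aims, and no comparison with the details of their reductions is made here.

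The shortest earlier argument for all $k$ that we know is a folklore one for the complementary problem. It attaches $k-1$ leaves to each vertex of a VERTEX COVER instance, and then exchanges deleted leaves for their neighbors. Hsieh et al. [2022] use this device for a related deletion problem. The argument is brief, but it still has two layers, since the hardness of VERTEX COVER is the case $k=1$ in another form. The proof below needs no prior hardness result for graphs, no attached vertices and no exchange step.

The adjacency rule in Section 3 is due to Karp [1972]. The closest later work we know is that of Bock et al. [2022] on dissociation sets, which are the 2-plexes of the complement graph. To prove that certain extremal graphs are hard to recognize, they adapt Karp's reduction, for instance by adding an auxiliary vertex to each clause. They also use the bound of two chosen vertices per clause. Thus the counting idea is already present in their work for $k=2$. The observation made here is that repeating literals suffices, with Karp's rule unchanged, for every $k$.

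## 3 Computational Complexity

In the following problem $k$ is fixed and the target size $c$ belongs to the input. (If $c$ were fixed too, exhaustive search would take polynomial time.)

**Definition 2** $k$-PLEX: *Given a graph $G$ and a positive integer $c$, decide whether $G$ has a $k$-plex of size $c$.*

**Theorem 2** *For every fixed positive integer $k$, the problem $k$-PLEX is NP-complete.*

PROOF. A proposed $k$-plex is checked by counting neighbors, so the problem is in NP. Let $F=C_1\wedge\dots\wedge C_m$ be an instance of SAT. For each clause, create a *group* of vertices consisting of $k$ copies of each of its literals. Join two vertices unless they lie in the same group or are copies of complementary literals. This graph $G$ is built in polynomial time. We show that $F$ is satisfiable if and only if $G$ has a $k$-plex of size $km$.

Given a satisfying assignment, choose one true literal in each clause and put its $k$ copies from that clause's group into $S$. True literals are never complementary, so each vertex of $S$ misses, within $S$, only the $k$ vertices from its own group. Hence $S$ is a $k$-plex of size $km$.

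Conversely, let $S$ be a $k$-plex of size $km$. A vertex misses its whole group, so $S$ has at most $k$ vertices in each of the $m$ groups, and therefore exactly $k$. Each vertex of $S$ thus already misses $k$ vertices of $S$ in its own group, and must be adjacent to all the rest of $S$. Pick one vertex of $S$ from each group. These vertices are pairwise adjacent, so no two of their literals are complementary. Making these literals true satisfies every clause. $\square$

## 4 On the Maximum Clique Problem

The same copying operation applies to any graph $H$. Let $H^{(k)}$ have $k$ copies of each vertex of $H$, with two copies adjacent exactly when their originals are adjacent. The graph $G$ of Section 3 is $H^{(k)}$, where $H$ is Karp's graph of $F$.

The ingredients of the next statement are known. Vertex substitution is a standard tool, used for example by Cardoso et al. [2007] for regular induced subgraphs. The complementary construction is studied in defective coloring [Guo et al., 2024]. The bound $\omega_k\le k\,\omega$ appears in Conte et al. [2017], and its proof is included below.

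**Proposition 1** *For every graph $H$ and positive integer $k$, we have $\omega_k(H^{(k)})=k\,\omega(H)$.*

PROOF. The copies of the vertices of a maximum clique of $H$ form a $k$-plex of size $k\,\omega(H)$. Conversely, let $S$ be a $k$-plex of $H^{(k)}$, and let $Q$ be maximal among the cliques contained in $S$. Every vertex of $S$ is missed by some vertex of $Q$: by itself if it lies in $Q$, and by maximality otherwise. Each vertex of $Q$ misses at most $k$ vertices of $S$, so $|S|\le k|Q|$. The originals of the vertices of $Q$ are distinct and pairwise adjacent, so $|Q|\le\omega(H)$. $\square$

Subsets of a $k$-plex are $k$-plexes, so $\langle H,c\rangle\mapsto\langle H^{(k)},kc\rangle$ reduces CLIQUE to $k$-PLEX. This proves Theorem 2 again, from the same starting point as Balasundaram et al. [2006].

## 5 Conclusion

For every fixed $k$, the NP-completeness of $k$-PLEX follows from Cook's theorem by a single reduction. The only changes to the classical proof for cliques are to repeat each literal $k$ times and to note that $km$ vertices, with at most $k$ in each of $m$ groups, must have exactly $k$ in each.
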